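# APPROXIMATE FIRST, DISCRETIZE LAST: A SHORT PROOF OF UNIVERSALITY FOR THE QUANTILE TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the universality theorems of Vladarean, Fatemi and Sra for the Quantile Transformer, both for measures on $\mathbb R$ and for elliptical measures on $\mathbb R^d$. The hypotheses, encoder and decoders are unchanged. The Stone–Weierstrass theorem provides one Lipschitz network on quantile functions, and a single transformer block computes its discretization exactly at every sample size. The decoder then only has to be studied along sequences converging to one fixed law, where continuity replaces uniform perturbation estimates. The argument also gives a hidden width independent of the sample size, and universality in expectation without clipping.

## 1 INTRODUCTION

This paper simplifies the proof that the Quantile Transformer of Vladarean, Fatemi & Sra (2026), henceforth VFS, is a universal approximator. Their architecture $\mathcal T_{M,\theta}$ receives $M$ samples from each of $T$ laws $\boldsymbol\mu=(\mu_1,\dots,\mu_T)$ on $\mathbb R^d$. It turns each point cloud into a token of sorted projections, applies a transformer, and decodes each output token into $M$ points. Given a $W_2$-compact class $\mathcal K$, a continuous $\varphi:\mathcal K^T\to\mathcal K^T$ and $\varepsilon,\delta>0$, VFS show that every large $M$ admits parameters $\theta$ with

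$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb P_{\boldsymbol\mu}\Big(\max_{s\le T}W_2\big(\mathcal T_{M,\theta}(\widehat{\boldsymbol\mu}_M)_s,\ \varphi(\boldsymbol\mu)_s\big)>\varepsilon\Big)<\delta. \tag{1}$$

The class $\mathcal K$ is arbitrary when $d=1$. When $d\ge2$, it consists of elliptical laws with positive-definite covariances.

Two difficulties account for most of their proof. First, empirical measures generally lie outside $\mathcal K$, so VFS build a surrogate for $\varphi$ on a neighborhood and invoke a transformer universality theorem at each resolution. Second, they follow an error through every stage of the elliptical decoder, uniformly over $\mathcal K$. We avoid the first by approximating before discretizing, and the second by using compactness before examining the decoder.

**Related work.** The only earlier proof of (1) that we know of is that of VFS. It relies on Alberti et al. (2023) for transformer universality, Fraiman et al. (2023) for identifiability, and Hallin et al. (2021) for uniform convergence of empirical measures. We assume none of these results. Other recent theorems for measure-valued maps use different architectures: learned features with weighted output atoms (Wang et al., 2026), or particle transformers on sub-Gaussian inputs (Cole et al., 2026). The general theory of Gödeke & Fernsel (2025) assumes that the encoder–decoder pairs approximate the identity, which is the main thing to be proved for the elliptical decoder.

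Our tools have precedents. Stone–Weierstrass proofs of network universality are classical (Hornik et al., 1989). They have been given for infinite-dimensional inputs (Ismailov, 2024) and for attention on measures (Furuya et al., 2025). Benth et al. (2023) project infinite-dimensional networks to finite ones, and Cordonnier et al. (2020) assign attention heads to positions. Our treatment of the radial fit is the usual consistency argument for minimum-distance estimators (Wolfowitz, 1957). From Appendix G of VFS we keep four devices in qualitative form: the tangent substitution, the rounded comparison law, identification of the radius by tightness and injectivity, and the groupwise coupling of directions.

**Contributions.**

- **C1.** Proposition 2.1 derives (1) from a pointwise property of the decoder. The transformer has one block, and only its linear input and output maps depend on $M$.
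- **C2.** Proposition 4.1 verifies this property for the elliptical decoder of VFS. Theorems 3.1 and 4.1, which are their theorems with the same numbers, follow.
- **C3.** Corollary 4.1 gives universality in expectation in both cases. VFS obtain this for $d=1$ with an added clipping layer.

## 2 PRELIMINARIES AND SETTING

**Notation.** We write $[T]=\{1,\dots,T\}$, $x_+=\max(x,0)$, and $e_i$ for standard basis vectors. A law $\lambda$ on $\mathbb R$ has distribution function $F_\lambda$ and quantile function $Q_\lambda$. Throughout, $V$ is uniform on $(0,1)$, $L^2=L^2(0,1)$, and $\widehat\mu_M$ is the empirical measure of $M$ independent samples from $\mu$. The space $\mathcal P_2(\mathbb R^d)$ of laws with finite second moment carries the Wasserstein metric $W_2$.

We use the Stone–Weierstrass and Prokhorov theorems and four standard facts.

- **(F1)** $Q_\lambda(V)$ has law $\lambda$, and $W_2(\lambda,\lambda')=\|Q_\lambda-Q_{\lambda'}\|_{L^2}$ (Villani, 2003, Theorem 2.18).
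- **(F2)** Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2003, Theorem 7.12). In particular, the strong law of large numbers gives $W_2(\widehat\mu_M,\mu)\to0$ almost surely.
- **(F3)** Averaging over the cells of a partition of $(0,1)$ into intervals is an orthogonal projection of $L^2$. These projections converge pointwise to the identity as the mesh tends to zero. (This is clear on the dense subspace $C[0,1]$.)
- **(F4)** Functions with a common Lipschitz constant that tend to zero pointwise do so uniformly on compact sets. (Use a finite net.)

**Problem setting.** Consider the $L=d(d+1)/2$ directions

$$\mathcal V=\{e_i:i\in[d]\}\cup\{(e_i+e_j)/\sqrt2:1\le i<j\le d\},$$

and the Hilbert space $\mathcal Z=(L^2)^{\mathcal V}$ with $\|z\|^2=L^{-1}\sum_v\|z_v\|_{L^2}^2$. Define $\Phi:\mathcal P_2(\mathbb R^d)\to\mathcal Z$ by letting $\Phi(\mu)_v$ be the quantile function of $\langle v,X\rangle$, where $X\sim\mu$. Projection onto a line does not increase $W_2$, so $\Phi$ is 1-Lipschitz by (F1).

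Let $\mathcal Z_M\subset\mathcal Z$ consist of the elements whose components are constant on each interval $((i-1)/M,i/M]$, and let $\Pi_M$ be the orthogonal projection onto it. Listing the $ML$ values and dividing by $\sqrt{ML}$ identifies $\mathcal Z_M$ isometrically with $\mathbb R^{ML}$. Under this identification, $\Phi(\widehat\mu_M)\in\mathcal Z_M$ is exactly the token of VFS. Given decoders $D_M$ from $\mathcal Z_M$ to equally weighted $M$-atom measures, their architecture is

$$\mathcal T_{M,\theta}(\widehat{\boldsymbol\mu}_M)_s=D_M\big(\mathcal T_\theta(\Phi(\widehat{\boldsymbol\mu}_M))_s\big), \tag{2}$$

where $\Phi$ acts on sequences componentwise.

**Transformer architecture.** The map $\mathcal T_\theta$ is an unmasked softmax transformer. It applies a tokenwise linear input map, adds fixed positional vectors, applies residual blocks, and ends with a tokenwise linear output map. A block is $X\mapsto X+\mathrm{FC}(X+\mathrm{Att}(X))$, where $\mathrm{Att}$ is multi-head attention and $\mathrm{FC}$ is a tokenwise ReLU network (Alberti et al., 2023, Definition 2.4). As in the construction of Alberti et al. on which VFS rely, the hidden width is unrestricted.

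### 2.1 FROM CONSISTENT DECODERS TO UNIVERSALITY

The general argument has three steps, proven in Appendix A.

**Step 1: one network for all resolutions.** A *network* on a real Hilbert space $\mathcal H$ is a map

$$N(h)=\sum_{j=1}^J\big(\langle w_j,h\rangle+b_j\big)_+\,y_j,\qquad w_j\in\mathcal H,\quad b_j\in\mathbb R,\quad y_j\in\mathcal Z.$$

Every network is Lipschitz on all of $\mathcal H$.

**Lemma 2.1** (Approximation)**.** *Let $\mathcal X$ be a compact metric space, $\iota:\mathcal X\to\mathcal H$ a continuous injection, and $f:\mathcal X\to\mathcal Z$ continuous. For every $\eta>0$, some network satisfies $\sup_{\mathcal X}\|N\circ\iota-f\|\le\eta$.*

**Step 2: exact realization.** Attention is only needed to give every position access to the whole sequence.

**Lemma 2.2** (One block)**.** *Let $N$ be a network on $\mathcal Z^T\times\mathbb R^T$. For every $M$, there is a one-block transformer with $\mathcal T_\theta(\boldsymbol z)_s=\Pi_MN(\boldsymbol z,e_s)$ for all $\boldsymbol z\in\mathcal Z_M^T$ and $s\in[T]$. Only its input and output maps depend on $M$.*

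**Step 3: sampling and decoding.** We need a uniform law of large numbers. It is known (see Hallin et al., 2021), and we include a short proof.

**Lemma 2.3** (Sampling)**.** *If $\mathcal K\subset\mathcal P_2(\mathbb R^d)$ is compact, then $\sup_{\mu\in\mathcal K}\mathbb E\,W_2(\widehat\mu_M,\mu)\to0$.*

Call the decoders *consistent at $\mu$* if, as $M\to\infty$ along any subsequence,

$$z_M\in\mathcal Z_M,\quad z_M\to\Phi(\mu)\qquad\Longrightarrow\qquad W_2(D_M(z_M),\mu)\to0. \tag{3}$$

**Proposition 2.1** (Consistency implies universality)**.** *Let $\mathcal K\subset\mathcal P_2(\mathbb R^d)$ be nonempty and compact, and let the decoders be consistent at each point of $\mathcal K$. For every continuous $\varphi:\mathcal K^T\to\mathcal K^T$ and all $\varepsilon,\delta>0$, there is $M_0$ such that every $M\ge M_0$ admits $\theta$ satisfying (1).*

## 3 MEASURES OVER $\mathbb R$

**Decoding.** For $d=1$, the decoder of VFS places mass $1/M$ at each of the $M$ values of the step function $z$. In other words, $D_M(z)$ is the law of $z(V)$. The coupling $(z(V),Q_\mu(V))$ gives

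$$W_2(D_M(z),\mu)\le\|z-\Phi(\mu)\|.$$

Thus (3) holds at every $\mu$, and Proposition 2.1 proves the following.

**Theorem 3.1** (Universality on the line; VFS)**.** *Let $\mathcal K\subset\mathcal P_2(\mathbb R)$ be nonempty and compact, and let $\varphi:\mathcal K^T\to\mathcal K^T$ be continuous. For all $\varepsilon,\delta>0$, there is $M_0$ such that every $M\ge M_0$ admits $\theta$ for which the map (2) satisfies (1).*

## 4 ELLIPTICAL MEASURES OVER $\mathbb R^d$

Let $d\ge2$. A law is *elliptical* if its characteristic function has the form $e^{i\langle m,\xi\rangle}\psi(\xi^\top\Sigma\xi)$ with $\Sigma\succeq0$. Let $U$ have the uniform law $\sigma$ on the unit sphere, and let $U_1$ be its first coordinate. By the polar representation (Cambanis et al., 1981), an elliptical $\mu\in\mathcal P_2(\mathbb R^d)$ with mean $m$ and covariance $C\succ0$ satisfies

$$\mu=\operatorname{law}(m+C^{1/2}RU),\qquad R\ge0\text{ independent of }U,\qquad\mathbb ER^2=d. \tag{4}$$

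For any law $\lambda$ on $[0,\infty)$, let $\mathcal A\lambda$ be the law of $R'|U_1|$, where $R'\sim\lambda$ is independent of $U$.

**Decoding.** We recall the decoder from Appendix F of VFS. Its parameters are:

- a finite grid $G_M\subset[0,\infty)$ containing $0$ and $\sqrt d$, whose largest point $B_M$ tends to infinity and whose largest gap tends to zero;
- integers $K_M\to\infty$ and $S_M\to\infty$, with $1\le S_M\le M$ and $S_M/M\to0$;
- numbers $\kappa_M,\rho_M>0$ and $\tau_M\ge0$, all tending to zero;
- fixed unit vectors $u_1,u_2,\dots$ such that $\sigma_k=k^{-1}\sum_{i\le k}\delta_{u_i}\to\sigma$ in $W_2$.

A token $z\in\mathcal Z_M$ is decoded in three stages.

**(D1) Moments and marginal.** Project each $z_v$ onto the cone of nondecreasing step functions on the same partition, obtaining $q_v$. Let $C^0$ be the symmetric matrix with $v^\top C^0v=\operatorname{Var}q_v(V)$ for all $v\in\mathcal V$. By polarization, it is a linear function of these variances. Let $\widehat C$ be the positive-semidefinite matrix nearest to $C^0$ in Frobenius norm, and put

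$$\widehat m_i=\int_0^1q_{e_i},\qquad c_v=(v^\top\widehat Cv)^{1/2},\qquad\beta=\sum_vc_v^2,$$

$$g^0=\frac1\beta\sum_vc_v\big(q_v-\langle v,\widehat m\rangle\big),\qquad g^1(t)=\frac{g^0(t)-g^0(1-t)}2,\qquad\widehat g=\frac{g^1}{\|g^1\|_{L^2}}.$$

If $\beta\le\kappa_M$ or $\|g^1\|_{L^2}\le\kappa_M$, fall back to $\widehat\nu=\delta_{\sqrt d}$ and skip (D2).

**(D2) Radial fit.** For laws $\alpha,\gamma$ on $[0,\infty)$, set

$$\mathcal L_M(\alpha,\gamma)=\frac1{K_M}\sum_{k=1}^{K_M}(F_\alpha-F_\gamma)^2\Big(\tan\frac{\pi(k-1/2)}{2K_M}\Big).$$

Call a law $\lambda$ *feasible* if it is supported on $G_M$ and has second moment $d$. Choose a feasible $\widehat\nu$ that minimizes, to within $\tau_M$,

$$\mathcal L_M\big(\mathcal A\lambda,\ \operatorname{law}|\widehat g(V)|\big)+\rho_M\sum_{r\in G_M}\lambda(\{r\})^2.$$

Any such choice is allowed. If it is not measurable in $z$, our bounds hold for outer probability and outer expectation.

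**(D3) Particles.** Write $M=k_1+\dots+k_{S_M}$ with the integers $k_j$ as equal as possible, larger ones first. Cut $(0,1]$ into consecutive intervals $I_j$ of lengths $k_j/M$, and let $r_j$ be the average of $Q_{\widehat\nu}$ over $I_j$. Output

$$D_M(z)=\frac1M\sum_{j=1}^{S_M}\sum_{i=1}^{k_j}\delta_{\widehat m+r_j\widehat C^{1/2}u_i}.$$

The next result is proven in Appendix B.1.

**Proposition 4.1** (Decoder consistency)**.** *These decoders are consistent at every elliptical $\mu\in\mathcal P_2(\mathbb R^d)$ with positive-definite covariance.*

**Universality.** Propositions 2.1 and 4.1 together prove the main theorem.

**Theorem 4.1** (Universality for elliptical laws; VFS)**.** *Let $d\ge2$, let $\mathcal K\subset\mathcal P_2(\mathbb R^d)$ be a nonempty compact set of elliptical laws with positive-definite covariances, and let $\varphi:\mathcal K^T\to\mathcal K^T$ be continuous. For all $\varepsilon,\delta>0$, there is $M_0$ such that every $M\ge M_0$ admits $\theta$ for which the map (2) satisfies (1).*

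Both decoders grow at most linearly in $\|z\|$, which yields a stronger conclusion (Appendix B.2).

**Corollary 4.1** (Universality in expectation)**.** *In the setting of either theorem, for every $\varepsilon>0$ and every sufficiently large $M$, some $\theta$ satisfies*

$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb E_{\boldsymbol\mu}\max_{s\in[T]}W_2\big(\mathcal T_{M,\theta}(\widehat{\boldsymbol\mu}_M)_s,\varphi(\boldsymbol\mu)_s\big)<\varepsilon.$$

## 5 CONCLUSION AND LIMITATIONS

Both universality theorems follow from one approximation argument and the pointwise limit (3). The table records what this removes from the original proof.

| Ingredient in VFS | Replacement |
|---|---|
| Inverse of $\Phi$, enlarged domains, surrogate map and continuity modulus (Appendices D.3–D.5, E.3–E.4) | One globally Lipschitz network |
| Universality of equivariant transformers and its lift to ordered sequences (Appendix C.2) | One explicit block |
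| Cramér–Wold theorem for elliptical laws (their Proposition 4.1) | A consistent decoder recovers $\mu$ from $\Phi(\mu)$ |
| Uniform spectral bounds, compactness of radial laws and perturbation estimates (Lemmas G.1–G.2) | Continuity of the formulas in (D1) at one point |
| Auxiliary metric, quadrature bound, uniform inverse stability and uniform grid approximation (Lemmas G.3, G.5–G.6) | Bounded convergence along a weakly convergent subsequence |

Like the original theorems, our results are qualitative. They do not bound $M_0$ or the width in terms of $\varepsilon$, and they say nothing about training. Singular covariances and non-elliptical classes are not covered when $d\ge2$.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## A PROOFS FOR SECTION 2

### A.1 Approximation (Lemma 2.1)

*Proof.* By (F3) and (F4), $\Pi_nf\to f$ uniformly on $\mathcal X$. Each $\Pi_nf$ is a finite sum $\sum_if_iy_i$ with $f_i\in C(\mathcal X)$ and $y_i\in\mathcal Z$. It therefore suffices to approximate real-valued continuous functions.

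The functions $x\mapsto\exp\langle w,\iota(x)\rangle$, for $w\in\mathcal H$, span an algebra that contains the constants and separates points. By Stone–Weierstrass, this algebra is dense in $C(\mathcal X)$. Finally, each $\langle w,\iota(\cdot)\rangle$ is bounded, and on a bounded interval $\exp$ is a uniform limit of continuous piecewise linear functions. These are linear combinations of functions $t\mapsto(at+b)_+$. ∎

### A.2 One block (Lemma 2.2)

*Proof.* Let $w_{j,1},\dots,w_{j,T}$ be the $\mathcal Z$-components of $w_j$, and put $Pz=(\langle w_{j,t},z\rangle)_{j,t}\in\mathbb R^{JT}$ for $z\in\mathcal Z$. The hidden state has four registers. The input map and positional vectors set the state at position $t$ to $(Pz_t,e_t,0,0)$.

Use $T$ heads. In head $h$, the query is the sum of the entries of the second register, which is $1$. The key is a multiple of entry $h$ of that register, scaled so that position $h$ has score $\log2$ and all others have score $0$. The value is the first register. At every position, this head returns

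$$o_h=\frac{Pz_h+\sum_tPz_t}{T+1},\qquad\text{so that}\qquad Pz_h=(T+1)o_h-\sum_{k=1}^To_k.$$

The linear map that combines the heads can therefore write $(Pz_1,\dots,Pz_T)$ into the third register.

At position $s$, each number $\langle w_j,(\boldsymbol z,e_s)\rangle+b_j$ is now an affine function of the state, with coefficients independent of $s$. The feed-forward layer writes their positive parts $a_1,\dots,a_J$ into the fourth register. The output map returns $\sum_ja_j\Pi_My_j=\Pi_MN(\boldsymbol z,e_s)$. ∎

If distinct scalar position labels are prescribed, as in Appendix C.2 of VFS, a preliminary block with zero attention converts them exactly into the vectors $e_t$ by piecewise linear interpolation.

### A.3 Sampling (Lemma 2.3)

*Proof.* Put $a_M(\mu)=\mathbb E\,W_2(\widehat\mu_M,\mu)$. The variables $W_2(\widehat\mu_M,\mu)$ tend to zero almost surely by (F2). Their second moments are at most $4\int\|x\|^2d\mu$, so they are uniformly integrable and $a_M(\mu)\to0$.

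Drawing pairs of samples from an optimal coupling of $\mu$ and $\mu'$ gives $\mathbb E\,W_2^2(\widehat\mu_M,\widehat\mu'_M)\le W_2^2(\mu,\mu')$. By the triangle inequality, every $a_M$ is therefore 2-Lipschitz. Apply (F4). ∎

### A.4 Consistency implies universality (Proposition 2.1)

*Proof.* By (F3) and (3), $\mu=\lim_MD_M(\Pi_M\Phi(\mu))$ for each $\mu\in\mathcal K$. Hence $\Phi$ is injective on $\mathcal K$.

Next, there is $r>0$ such that, for all $M\ge1/r$, $\mu\in\mathcal K$ and $z\in\mathcal Z_M$,

$$\|z-\Phi(\mu)\|\le r\quad\Longrightarrow\quad W_2(D_M(z),\mu)\le\varepsilon. \tag{5}$$

Otherwise, take a counterexample $(M_n,\mu_n,z_n)$ for each $r=1/n$. Along a subsequence, $M_n$ increases strictly and $\mu_n\to\mu\in\mathcal K$, so $z_n\to\Phi(\mu)$. By (3), $D_{M_n}(z_n)$ and $\mu_n$ then have the same limit, a contradiction.

Let $\eta>0$. Apply Lemma 2.1 on $\mathcal X=\mathcal K^T\times[T]$ with

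$$\iota(\boldsymbol\mu,s)=(\Phi(\boldsymbol\mu),e_s),\qquad f(\boldsymbol\mu,s)=\Phi(\varphi(\boldsymbol\mu)_s).$$

Let $N$ be the resulting network, $\Lambda$ its Lipschitz constant, and $\mathcal T_\theta$ the transformer of Lemma 2.2. Since $\Pi_M$ and $\Phi$ are 1-Lipschitz, the token error satisfies

$$\begin{aligned}\Delta&:=\max_s\big\|\Pi_MN(\Phi(\widehat{\boldsymbol\mu}_M),e_s)-\Phi(\varphi(\boldsymbol\mu)_s)\big\|\\&\le\Lambda\sum_{t=1}^TW_2(\widehat\mu_{t,M},\mu_t)+\eta+\sup_{y\in\Phi(\mathcal K)}\|\Pi_My-y\|.\end{aligned}$$

The constant $\Lambda$ does not depend on $M$. Lemma 2.3, (F3) and (F4) thus give

$$\limsup_{M\to\infty}\ \sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb E_{\boldsymbol\mu}\Delta\le\eta. \tag{6}$$

For $M\ge1/r$, the probability in (1) is at most $\mathbb P_{\boldsymbol\mu}(\Delta>r)\le\mathbb E_{\boldsymbol\mu}\Delta/r$, by (5) and Markov's inequality. Taking $\eta=r\delta/2$ completes the proof. ∎

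## B PROOFS FOR SECTION 4

### B.1 Decoder consistency (Proposition 4.1)

*Proof.* Write $\mu$ as in (4), let $\nu$ be the law of $R$, and let $z_M\to\Phi(\mu)$ with $z_M\in\mathcal Z_M$. The quantities in (D1)–(D3) are computed from $z_M$, and we suppress their dependence on $M$.

*Step 1: moments and marginal.* Let $g$ be the quantile function of $RU_1$. This variable is symmetric with variance $1$, so $\int g=0$, $\|g\|_{L^2}=1$, and $g(1-t)=-g(t)$ almost everywhere. By rotational invariance of $U$,

$$\Phi(\mu)_v=\langle v,m\rangle+(v^\top Cv)^{1/2}g. \tag{7}$$

The monotone projection is 1-Lipschitz and fixes $\Pi_M\Phi(\mu)$, because cell averages of a nondecreasing function are nondecreasing. Hence $\|q-\Pi_M\Phi(\mu)\|\le\|z_M-\Pi_M\Phi(\mu)\|\to0$, and $q\to\Phi(\mu)$.

The formulas that produce $(\widehat m,\widehat C,\widehat g)$ from $q$ do not involve $M$. They are continuous on $\mathcal Z$ wherever their two denominators are nonzero. At $q=\Phi(\mu)$, equation (7) shows that they give $\widehat m=m$, $C^0=\widehat C=C$, $\beta>0$ and $g^0=g^1=\widehat g=g$. Therefore

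$$\widehat m\to m,\qquad\widehat C\to C,\qquad\widehat g\to g\ \text{ in }L^2.$$

Both denominators have positive limits and $\kappa_M\to0$, so the fallback is not used for large $M$. Moreover, $\gamma_M:=\operatorname{law}|\widehat g(V)|$ converges weakly to $\operatorname{law}|g(V)|=\mathcal A\nu$.

*Step 2: radial fit.* The map $\mathcal A$ is weakly continuous, since it multiplies by an independent variable. It is also injective. Indeed, for $R'\sim\lambda$ independent of $U$,

$$\mathbb E\,e^{i\langle\xi,R'U\rangle}=\mathbb E\cos\big(\|\xi\|R'|U_1|\big),$$

so $\mathcal A\lambda$ determines the law of $R'U$, and hence that of $R'=\|R'U\|$.

If laws $\alpha_M$ on $[0,\infty)$ converge weakly to $\alpha$, then

$$\mathcal L_M(\alpha_M,\gamma_M)\to\int_0^1(F_\alpha-F_{\mathcal A\nu})^2\Big(\tan\frac{\pi t}2\Big)\,dt. \tag{8}$$

To see this, write the left side as $\int_0^1(F_{\alpha_M}-F_{\gamma_M})^2(x_M(t))\,dt$, where

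$$x_M(t)=\tan\frac{\pi(\lceil K_Mt\rceil-1/2)}{2K_M}\to\tan\frac{\pi t}2.$$

By monotonicity of distribution functions, the integrand converges whenever $\tan(\pi t/2)$ is a continuity point of both $F_\alpha$ and $F_{\mathcal A\nu}$. This excludes only countably many $t$, so bounded convergence gives (8).

There are feasible laws $\lambda_M\to\nu$ weakly. Let $R_M$ be the largest point of $G_M$ not exceeding $R$. Then $R_M\to R$ almost surely and $\mathbb ER_M^2\le d\le B_M^2$. Choose $p_M\in[0,1]$ so that $\lambda_M=(1-p_M)\operatorname{law}(R_M)+p_M\delta_{B_M}$ has second moment $d$. Since $p_M\le d/B_M^2\to0$, these laws converge weakly to $\nu$.

Comparing $\widehat\nu$ with $\lambda_M$ in (D2) and applying (8), we obtain

$$\mathcal L_M(\mathcal A\widehat\nu,\gamma_M)\le\mathcal L_M(\mathcal A\lambda_M,\gamma_M)+\rho_M+\tau_M\to0. \tag{9}$$

The laws $\widehat\nu$ all have second moment $d$, so they are tight. Let $\nu'$ be any weak subsequential limit. By (8) and (9), $F_{\mathcal A\nu'}=F_{\mathcal A\nu}$ almost everywhere, hence everywhere by right-continuity. Injectivity of $\mathcal A$ gives $\nu'=\nu$. By Prokhorov's theorem, $\widehat\nu\to\nu$ weakly. All these laws have second moment $d$, so (F2) gives $W_2(\widehat\nu,\nu)\to0$.

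*Step 3: particles.* Let $\bar r$ be the step function equal to $r_j$ on $I_j$. We have $Q_{\widehat\nu}\to Q_\nu$ in $L^2$ by (F1), and the intervals have length at most $1/S_M+1/M\to0$. Hence $\bar r\to Q_\nu$ in $L^2$ by (F3).

Draw $V$. Given its value, with $V\in I_j$, draw $(U',U)$ from a fixed optimal coupling of $\sigma_{k_j}$ and $\sigma$. The conditional law of $U$ is always $\sigma$, so $U$ is independent of $V$. Put $Y'=\bar r(V)U'$ and $Y=Q_\nu(V)U$. Then

$$\widehat m+\widehat C^{1/2}Y'\sim D_M(z_M),\qquad m+C^{1/2}Y\sim\mu. \tag{10}$$

Since $Y'-Y=(\bar r-Q_\nu)(V)\,U'+Q_\nu(V)(U'-U)$ and $\min_jk_j=\lfloor M/S_M\rfloor\to\infty$,

$$\big(\mathbb E\|Y'-Y\|^2\big)^{1/2}\le\|\bar r-Q_\nu\|_{L^2}+\sqrt d\,\max_jW_2(\sigma_{k_j},\sigma)\to0.$$

Also $\widehat m\to m$ and $\widehat C^{1/2}\to C^{1/2}$. The difference of the two vectors in (10) therefore tends to zero in mean square, which proves (3). ∎

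### B.2 Universality in expectation (Corollary 4.1)

*Proof.* There is $c=c(d)$ with $W_2(D_M(z),\delta_0)\le c\|z\|$ for all $M$ and $z$. For $d=1$, take $c=1$. For $d\ge2$, projections onto closed convex cones do not increase norms, so $\|\widehat m\|$ and $\|\widehat C^{1/2}\|$ are at most $\|z\|$ times a constant depending on $d$. Moreover, $\sum_j(k_j/M)r_j^2\le\|Q_{\widehat\nu}\|_{L^2}^2=d$, including in the fallback case. This gives the bound.

Take $r$ as in (5), with $\varepsilon/2$ in place of $\varepsilon$. Put $B=\max_{\mu\in\mathcal K}W_2(\mu,\delta_0)$, which also bounds $\|\Phi(\mu)\|$ on $\mathcal K$, and put $c'=c+(c+1)B/r$. If $\mu\in\mathcal K$ and $x=\|z-\Phi(\mu)\|>r$, then

$$W_2(D_M(z),\mu)\le c(x+B)+B\le c'x.$$

Together with (5), this bounds the decoded error by $\varepsilon/2+c'\Delta$ whenever $M\ge1/r$. Apply (6) with $\eta=\varepsilon/(4c')$. ∎
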